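# What a Guess Is Worth: Chosen and Random Facets in LP Decoding of Random Regular Codes on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Facet guessing improves linear programming (LP) decoding by solving the LP again on faces of the relaxed polytope. Its known guarantees assume that few pseudocodewords are more likely than the maximum likelihood (ML) codeword. We ask how much a guess lowers the block error probability, and how much it matters which facet is guessed.

We answer both questions for long random $(d_v,d_c)$-regular codes with $3\le d_v<d_c$ on the Gaussian channel. The signal-to-noise ratio is fixed, and lies a fixed margin above the value at which LP decoding fails half the time. Let $\theta=\log(d_v-1)/\log((d_v-1)(d_c-1))$, and let $k$ be at most a small constant times the blocklength $n$.

The best choice of $k$ facets gives error probability $\exp(-\Theta((k+1)^{1-2\theta}n^{2\theta}))$. A single guess, of the bit that looks most reliable, already raises the LP error probability to a power greater than one. Guessing $k$ random bits gives $\exp(-\Theta(1)\,n^{2\theta+\Theta(k/n)})$, and $\Theta(n/\log n)$ random bits are necessary and sufficient to match one exhaustively guessed facet. When $\theta<1/3$, as for $(3,6)$ codes, almost every LP failure involves $\exp(n^{\Omega(1)})$ pseudocodewords more likely than the ML codeword, and yet one chosen guess almost always repairs it.

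## I. Introduction

The LP decoder of Feldman, Wainwright and Karger [3] optimizes the likelihood over a relaxation of the codeword polytope. When it returns a fractional vertex, the receiver knows that it has failed and can try again. Dimakis and Wainwright [1] proposed to try again on facets of the polytope, either on all of them or on a few drawn at random. They proved that this works for expander codes if only a small constant number of pseudocodewords are more likely than the ML codeword. Such a guarantee does not say how often the second attempt succeeds, and it puts the exhaustive and the random strategy on the same footing.

**Previous work:** Dimakis, Gohari and Wainwright [2] extended the guarantee to polynomially many pseudocodewords by guessing $O(\log n)$ random bits. Other rules for choosing the guesses were tested on short codes in [8], [9]. We know of no asymptotic analysis of how the error probability of these decoders depends on the guesses.

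For plain LP decoding on the Gaussian channel, the canonical completion of Koetter and Vontobel [4] forces an error probability of at least $\exp(-O(n^{2\theta}))$. The same authors proved an upper bound $\exp(-\Omega(n^{\theta/2}))$ for codes of large girth at high signal-to-noise ratio (SNR) [5]. Halabi and Even [6] obtained stretched-exponential bounds over a wider range of SNR. Truncating the likelihoods gives exponential decay for expander codes of large degree at high SNR [7]. We keep the true likelihoods, as [1] does.

Our constructions of pseudocodewords adapt the canonical completion to a face. Lemma 1 is a primal relative of the dual witnesses of [10], and Theorem 1(a) is in the spirit of the spread bounds of [11] for kernels of sparse random matrices.

**Our contributions:** We work with random regular codes on the Gaussian channel, above the SNR at which LP decoding fails half the time. We first bound how concentrated a point on a face of the polytope can be, and construct points that survive a set of guesses. We then determine the order of the logarithm of the error probability with $k$ chosen guesses (Theorem 2), and bound it from both sides for random guesses (Theorem 3). The case $k=0$ matches the lower bound of [4] and serves as our baseline.

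The two kinds of guess turn out to be very far apart. Two extra linear programs suffice to raise the LP error probability to a power greater than one, whereas random bit guessing needs $2^{\Theta(n/\log n)}$ of them (Corollary 1). For $\theta<1/3$, the counting hypotheses of [1], [2] almost never hold when LP decoding fails (Corollary 2). Exhaustive guessing therefore works for a different reason.

## II. Background

**Codes:** Fix $3\le d_v<d_c$ and put
$$R=1-\frac{d_v}{d_c},\quad a=d_v-1,\quad b=d_c-1,\quad D=ab,\quad \theta=\frac{\log a}{\log D},\quad p=\frac1{1-\theta}.$$
Then $\theta<1/2$, $D^\theta=a$ and $b^p=D$. The Tanner graph $G$ is uniform among simple $(d_v,d_c)$-regular bipartite graphs with a set $V$ of $n$ bits. Two bits are *adjacent* if they share a check, so a bit is adjacent to at most $\Delta=d_vb$ others.

Throughout, $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. In Section III they depend only on the degrees.

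**Relaxed polytope and its cone:** The polytope $\mathcal P$ is defined by the box inequalities and the forbidden set inequalities of the checks. As in [1], we call each of these a facet. The facets through the origin define the cone
$$\mathcal K=\Big\{x\ge0:\ x_i\le\sum_{v\in N(f)\setminus\{i\}}x_v\ \text{ for every check } f \text{ and } i\in N(f)\Big\}.$$
We have $\mathcal P\subseteq\mathcal K$, and the two sets agree near the origin. Write $\mathcal B=\{x\in\mathcal K:\|x\|_1=1\}$ and $x(S)=\sum_{i\in S}x_i$. For $U\subseteq V$, let $\mathcal K_U$ consist of the points of $\mathcal K$ that vanish on $U$.

A set $U$ is *$\delta$-random* if it contains each bit independently with probability $\delta$. The integer $k$ is a median of the binomial law with parameters $n$ and $k/n$. Hence a monotone property, increasing or decreasing, is at most twice as likely for a uniform $k$-set as for a $(k/n)$-random set.

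**Gaussian channel:** By the symmetry of $\mathcal P$ [3], we assume that the zero word is sent. The decoders minimize the cost $\langle\gamma,x\rangle$, where $\gamma=\mu\mathbf 1-z$, the vector $z$ is standard Gaussian, and $\mu^2$ is the SNR. Ties have probability zero and are ignored. With
$$M(z)=\max_{x\in\mathcal B}\langle z,x\rangle,$$
the LP error probability is $P_{\rm LP}=\Pr(M>\mu)$. The median $\mu^*$ of $M$ is the amplitude at which LP decoding of the given code fails half the time.

We use two standard facts.

* *Concentration* [13]. If $\Psi$ is $L$-Lipschitz, then $\Pr(\Psi(z)\ge\mathbb E\Psi+t)\le e^{-t^2/2L^2}$, and the mean and median of $\Psi(z)$ differ by at most $L$.
* *Ehrhard's inequality* [12]. If $\Psi$ is convex, then $t\mapsto Q^{-1}(\Pr(\Psi(z)>t))$ is concave, where $Q$ is the standard normal tail function.

## III. Structure of the guessed faces

### A. How concentrated a pseudocodeword can be

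The first result says that points of the cone are spread out, and that fixing random bits spreads them a little further.

**Theorem 1.** *With probability $1-o(1)$, the graph $G$ has the following properties.*

*(a) For all $x\in\mathcal K$ and $S\subseteq V$, we have $x(S)\le C(|S|/n)^\theta\|x\|_1$.*

*(b) For each $1\le k\le n/2$, all but a fraction $2\exp(-n^{1/2+\theta})$ of the $k$-sets $U$ satisfy*
$$\|x\|_2^2\le C\,n^{-2\theta-ck/n}\|x\|_1^2\qquad\text{for all }x\in\mathcal K_U .$$

*Proof:* We use two lemmas. Given sets $S$ and $U$, let $B_0=S\setminus U$. Obtain $B_j$ from $B_{j-1}$ by adding all adjacent bits outside $U$. Let $H_j$ consist of all edges at the checks in $N(B_{j-1})$. Let $\nu_j$ be the least number of edges whose removal from $H_j$ leaves at most one cycle in each component. For a given $x$, let $m(t)$ be the sum of its $\lfloor t\rfloor$ largest coordinates.

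**Lemma 1.** *For $x\in\mathcal K_U$ with $\|x\|_1=1$ and any $L\ge1$,*
$$x(S)\le a^{-L}+ad_c\sum_{j=1}^La^{-j}m(\nu_j).$$

*Proof:* The edge sets with at most one cycle per component are the independent sets of a matroid, the bicircular matroid. Choose a basis of $H_1$ and extend it successively to bases of $H_2,\dots,H_L$. The final basis $F$ omits at most $\nu_j$ edges of each $H_j$. Orient $F$ so that every node has in-degree at most one.

We define sets $S_j\subseteq B_j$, starting from $S_0=B_0$. Call $i\in S_j$ *spoiled* if one of its checks meets an edge of $H_{j+1}\setminus F$. At most $d_c\nu_{j+1}$ bits are spoiled.

An unspoiled bit $i$ has at least $a$ outgoing edges $i\to f$. All other edges at such a check $f$ point away from $f$, and the cone inequality shows that their endpoints have total mass at least $x_i$. Since in-degrees are at most one, different pairs $(i,f)$ give disjoint sets of endpoints. Let $S_{j+1}$ consist of all these endpoints outside $U$. Then
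$$x(S_{j+1})\ge a\big(x(S_j)-d_c\,m(\nu_{j+1})\big).$$
Iterating and using $x(S_L)\le1$ proves the lemma. ∎

Let $s=|S|\ge1$ and $\zeta=(1-2\theta)/4$. Let $j_0$ be the least $j\ge0$ with $sD^j\ge n^{1-\zeta}$. For $0\le\delta\le1/2$, put
$$y_j=sD^j(1-\delta/2)^{\max(j-j_0,0)}.$$

**Lemma 2.** *There are a constant $u_*>0$ and an integer $C_1$, and for every fixed $J$ and $\tau>0$ there is $u_1>0$, such that $G$ has the following properties with probability $1-o(1)$.*

*(i) For all $S$ and $U$, we have $\nu_j\le\tau s$ whenever $j\le J$ and $s\le u_1n$.*

*(ii) For $U=\emptyset$, $\delta=0$ and every $S$,*
$$\nu_j\le C_1js+n(8y_j/n)^{3/2}\qquad\text{for all } j\ge1\text{ with }y_j\le u_*n.\tag{1}$$

*(iii) For each $\delta=k/n\in[1/\log n,1/2]$, a $\delta$-random $U$ satisfies (1) for all $S$ with $s\le\sqrt n$, except with probability $\exp(-n^{1/2+\theta})$.*

*Proof:* We use the configuration model, which is simple with probability bounded away from zero. Put $\sigma_j=|B_j\setminus B_{j-1}|$ and $\sigma_0=|B_0|$. Then $\sigma_1\le2Ds$, and $\sigma_{j+1}\le D\sigma_j$ for $j\ge1$. If $\sigma_i\le2y_i$ for all $i<j$, then $|B_{j-1}|\le3y_{j-1}$. Since $d_vd_c\le2D$, the graph $H_j$ then has at most $8y_j$ edges. This always applies when $\delta=0$.

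(i) Fix $\tau'>0$. The expected number of sets of $t$ nodes that span more than $(1+\tau')t$ edges is at most
$$(Cn/t)^t\,2^{d_vt}\,(Ct/n)^{(1+\tau')t}\le\big(C'(t/n)^{\tau'}\big)^t.$$
The sum over $t\le un$ is $o(1)$ if $u$ is small. The graph $H_j$ has at most $16sD^J$ nodes for $j\le J$. Apply the bound to its components, with $\tau'=\tau/(16D^J)$.

(ii) Expose $H_1,H_2,\dots$ one edge at a time, each time matching a free socket of a node already seen. The bits of $S$ count as seen from the start. Call a step a *collision* if it reaches a node already seen. The other edges form a forest, so $\nu_j$ is at most the number of collisions in $H_j$.

Let $t=8y_j\le8u_*n$. Each of the first $t$ steps is a collision with conditional probability at most $Ct/n$. For small $u_*$ and any integer $r\ge t^{3/2}n^{-1/2}$, it follows that
$$\Pr(\text{at least $r$ collisions in the first $t$ steps})\le\Big(\frac{eCt^2}{rn}\Big)^r\le(t/n)^{r/4}.\tag{2}$$
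Take
$$r=\Big\lceil t^{3/2}n^{-1/2}+\frac{8s\log(en/s)}{\log(n/t)}\Big\rceil.$$
Then (2) is at most $(en/s)^{-2s}$, whose sum over all $S$ and $j$ is $O(n^{-1}\log n)$. Finally, $\log(en/s)/\log(n/t)\le1+\log(8eD^j)\le Cj$, which gives (1).

(iii) For $j\le j_0$ the bound follows from (ii), because $\nu_j$ can only decrease when $U$ grows. For later rounds, reveal whether a bit lies in $U$ when it is first seen.

Suppose that $j\ge j_0$ and $\sigma_j\le2y_j$. The next round sees at most $2Dy_j$ new bits, each outside $U$ with probability $1-\delta$. By Hoeffding's inequality, $\sigma_{j+1}\le2y_{j+1}$ except with probability $\exp(-\delta^2n^{1-\zeta})$. For $j>j_0$, apply (2) with $r=\lceil t^{3/2}n^{-1/2}\rceil\ge n^{1-3\zeta/2}$.

Each of these exceptional probabilities is at most $\exp(-cn^{1-3\zeta/2})$, and $1-3\zeta/2>1/2+\theta$. There are only $\exp(O(\sqrt n\log n))$ choices of $S$, $j$ and $k$. The total is therefore at most $\exp(-2n^{1/2+\theta})$, and Markov's inequality over $G$ gives (iii). ∎

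We now prove the theorem. Normalize $\|x\|_1=1$ and put
$$\Phi=\max_{1\le s\le n}m(s)(n/s)^\theta,$$
so that $m(t)\le\Phi(t/n)^\theta$ for all real $t\ge0$. Choose $J$ and $\tau<1$ with
$$ad_cC_1\sum_{j>J}ja^{-j}\le\tfrac14,\qquad ad_c\tau^\theta\le\tfrac14.$$
Let $u_0\le u_*$ be a constant to be fixed below, and decrease $u_1$ so that $u_1\le u_0/D$.

Let $S$ index the $s\le u_1n$ largest coordinates of $x$, and let $L$ be the largest $j$ with $y_j\le u_0n$. In Lemma 1, bound the terms with $j\le J$ by Lemma 2(i). For the other terms, (1) gives
$$m(\nu_j)\le C_1j\,m(s)+\Phi(8y_j/n)^{3\theta/2}.$$
The numbers $a^{-j}y_j^{3\theta/2}$ increase with ratio at least $\sqrt2\,(3/4)^{3/4}>1$, so their sum is at most a constant times the last one. Hence
$$m(s)\le a^{-L}\big(1+C_2\Phi u_0^{3\theta/2}\big)+ad_c\,m(\tau s)+\tfrac14m(s),\tag{3}$$
where $C_2$ does not depend on $u_0$. Fix $u_0$ so that $aC_2u_0^{\theta/2}\le1/4$.

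For (a), take $U=\emptyset$ and $\delta=0$. Since $sD^{L+1}>u_0n$, we have $a^{-L}\le au_0^{-\theta}(s/n)^\theta$. Then (3) gives
$$m(s)(n/s)^\theta\le au_0^{-\theta}+\tfrac34\Phi .$$
For $s>u_1n$, the left side is at most $u_1^{-\theta}$. Maximizing over $s$ shows that $\Phi\le C$, which is (a). In particular, the $s$-th largest coordinate of any $x\in\mathcal K$ satisfies
$$x_{(s)}\le Cs^{\theta-1}n^{-\theta}\|x\|_1.\tag{4}$$

For (b), put $\delta=k/n$. If $\delta<1/\log n$, the claim follows from (4). Otherwise let $U$ be as in Lemma 2(iii), and let $\Phi'$ be the maximum of $m(s)(n/s)^\theta$ over $s\le\sqrt n$.

For such $s$ we have $y_{j_0}\le Dn^{1-\zeta}$ and $y_{L+1}>u_0n$, so $L+1-j_0\ge c\log n$. It follows that $sD^{L+1}\ge u_0n^{1+c\delta}$, and thus $a^{-L}\le C(s/n)^\theta n^{-c\delta}$. Now (3) and the bound $\Phi\le C$ give $\Phi'\le Cn^{-c\delta}+\Phi'/2$. Using $x_{(s)}\le m(s)/s$ for $s\le\sqrt n$, and (4) for larger $s$, we obtain
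$$\|x\|_2^2\le Cn^{-2\theta}\big(n^{-c\delta}+n^{\theta-1/2}\big).$$
The conclusion of (b) is monotone in $U$, so we may pass from $\delta$-random sets to $k$-sets at the cost of a factor two. ∎

Part (a) also shows that every nonzero point of $\mathcal K$ has at least $\alpha n$ nonzero coordinates, for a constant $\alpha>0$.

### B. Pseudocodewords that survive a guess

This subsection applies to every regular graph. Call $Z\subseteq V$ *closed* if no check has exactly one neighbor outside $Z$. The closure of $U$ is obtained by adding such neighbors one at a time. Let $\partial Z$ be the set of bits outside $Z$ that are adjacent to $Z$.

**Lemma 3.** *Every connected component $T$ of the closure of $U$ satisfies $|T\cap U|\ge R|T|$. In particular, the closure has at most $|U|/R$ bits.*

*Proof:* Each bit of $T\setminus U$ was added by its own check, all of whose neighbors lie in $T$. Counting edges gives $d_c|T\setminus U|\le d_v|T|$. ∎

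Let $Z$ be closed. For a check $f$ with a neighbor outside $Z$, put $b_f=|N(f)\setminus Z|-1\ge1$. Give a self-avoiding path $\pi$ between bits of $G-Z$ the weight $\omega(\pi)=\prod_{f\in\pi}b_f^{-1}$. Trivial paths have weight one.

Given *heights* $h_u\ge0$ for $u\notin Z$ and a *floor* $\eta>0$, define the *completion* $w$ by $w=0$ on $Z$ and
$$w_v=\max\Big\{\eta,\ \max_{u,\ \pi:u\to v}h_u\,\omega(\pi)\Big\}\qquad(v\notin Z).$$
Every walk contains a path with the same ends and no smaller weight. Hence $w_{v'}\ge w_v/b_f$ for all $v,v'\in N(f)\setminus Z$, and summing over $v'\ne v$ shows that $w\in\mathcal K_Z$. Moreover,
$$\|w\|_1\le\eta n+\sum_uX_u,\qquad X_u=\sum_{\pi\text{ from }u}h_u\omega(\pi)\,\mathbf 1\{h_u\omega(\pi)>\eta\}.$$
We set $X_u=0$ for $u\in Z$.

**Lemma 4.** *(a) If $\eta=1$ and the heights equal $h\ge1$ on a set $W\supseteq\partial Z$ and vanish elsewhere, then $\|w\|_1\le n+C|W|h^p$.*

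*(b) Let $Z$ be the closure of a $\delta$-random set $U$, with $\delta\le c$. For a fixed bit $u$ and a fixed height $h_u$,*
$$\Pr(u\in Z)\le C\delta,\qquad \mathbb EX_u\le C\eta\Big(\frac{h_u}\eta\Big)^{p+C\delta},\qquad \mathbb E\big[X_u\mathbf 1\{u\in\partial Z\}\big]\le C\delta\eta\Big(\frac{h_u}\eta\Big)^{p+C\delta}.$$

*(c) The bounds in (b) also hold, with $\delta=1/n$, if $U$ is the set of bits involved in a facet drawn uniformly from any collection of at least $n$ facets.*

*Proof:* At most $2D^\ell$ paths with $\ell$ checks start at a given bit.

(a) An optimal path may be started at its last bit in $W$. Then none of its checks touches $Z$, so its weight is $b^{-\ell}$. Therefore
$$\|w\|_1\le n+|W|\sum_{\ell\le\log_bh}2D^\ell hb^{-\ell}\le n+C|W|h^p.$$

(b) Call a connected set $T$ of bits *seeded* if $|T\cap U|\ge R|T|$. A set of size $t$ is seeded with probability at most $2^t\delta^{\lceil Rt\rceil}$, and a given bit lies in at most $(e\Delta)^t$ connected sets of that size. With $\lambda=b^{2d_v}$, every bit $v$ therefore satisfies
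$$\sum_{T\ni v}\lambda^{|T|}\Pr(T\text{ seeded})\le\rho:=\sum_{t\ge1}(2e\Delta\lambda)^t\delta^{\lceil Rt\rceil}\le C\delta .$$
By Lemma 3, this proves the first bound.

Fix a path $\pi$ from $u$ with $\ell$ checks. Put $Y=b^\ell\omega(\pi)$ if $\pi$ avoids $Z$, and $Y=0$ otherwise. Let $W$ consist of the bits of $\pi$ and the bits adjacent to them, so that $|W|\le C(\ell+1)$.

Each check of $\pi$ that touches $Z$ contributes a factor of at most $b$ to $Y$, and the other checks contribute one. Hence $Y^2\le\prod_T\lambda^{|T|}$, where $T$ ranges over the components of $Z$ that meet $W$. These components are disjoint and seeded, and disjoint sets are seeded independently. Summing over all possible families of components gives
$$\mathbb EY^2\le(1+\rho)^{|W|}\le Ce^{C\delta\ell}.$$
If $u\in\partial Z$, one member of the family contains a bit adjacent to $u$. So
$$\mathbb E\big[Y^2\mathbf 1\{u\in\partial Z\}\big]\le\Delta\rho(1+\rho)^{|W|}\le C\delta e^{C\delta\ell}.$$

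Put $H=h_u/\eta$. We may assume $H>1$, since otherwise $X_u=0$. Because $t\mathbf 1\{t>\eta\}\le\min(t,t^2/\eta)$ and $Y\le Y^2$, the path contributes at most $\eta Y^2\min(Hb^{-\ell},H^2b^{-2\ell})$ to $X_u$. For small $\delta$, the number $De^{C\delta}$ lies between $b$ and $b^2$ and is bounded away from both. Thus
$$\sum_{\ell\ge0}(De^{C\delta})^\ell\min(Hb^{-\ell},H^2b^{-2\ell})\le C(De^{C\delta})^{\log_bH}\le CH^{p+C'\delta},$$
which proves the remaining bounds.

(c) Here $|Z|\le d_c/R$, so $Y\le C$. Also $Z$ lies within bounded distance of $U$, so $\Pr(u\in Z\cup\partial Z)\le C/n$. The same summation applies. ∎

## IV. Chosen and random guesses

The decoders we compare share the following form.

**Guessing algorithm**

1. Run LP decoding, and stop if the result is a codeword.
2. Otherwise solve the LP on each face in one of these lists.
   * EFG$(k)$: all intersections of at most $k$ facets.
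   * TOP$(k)$: the $2^k$ settings of the $k$ bits with the largest $|\gamma_i|$.
   * RBG$(k)$: the $2^k$ settings of a uniformly random set of $k$ bits.
   * RFG$(k)$: $k$ facets drawn independently and uniformly from those that do not contain the LP optimum.
3. Output the most likely codeword found.

**Remarks:** (a) EFG$(1)$ and RFG are the exhaustive and randomized decoders of [1], and RBG is the decoder of [2]. We write $P_{\rm EFG}(k)$, and so on, for the error probabilities, averaged over the noise and the decoder's random choices. None of them exceeds $P_{\rm LP}$.

(b) Call a face *clean* if it contains the origin and no point of negative cost. A decoder fails if neither $\mathcal P$ nor any listed face is clean. It succeeds if one of them is clean and ML decoding succeeds.

**Standing assumptions:** We fix $\mu$ and $\varepsilon>0$. The graph satisfies the conclusions of Theorem 1, and $\mu\ge\mu^*+\varepsilon$. Constants may now depend on $\mu$ and $\varepsilon$ as well. Inequality (5) below shows that $\mu^*$ is bounded in terms of the degrees, so the last assumption holds for all sufficiently large $\mu$.

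We begin with some consequences of Theorem 1. Let $|z|_{(s)}$ be the $s$-th largest of the $|z_i|$. With $q=2/\theta$, we have $|z|_{(s)}\le(\|z\|_q^q/s)^{1/q}$, so $\mathbb E|z|_{(s)}\le C(n/s)^{\theta/2}$. Together with (4), this gives
$$\mathbb E\max_{x\in\mathcal B}\sum_{s\le r}x_{(s)}|z|_{(s)}\le C(r/n)^{\theta/2}\qquad(1\le r\le n).\tag{5}$$
In particular, $M_+=\max_{x\in\mathcal B}\sum_i|\gamma_i|x_i$ has bounded mean.

By (4), both $M$ and $M_+$ are $Cn^{-\theta}$-Lipschitz functions of $z$. Hence $\mathbb EM\le\mu-3\varepsilon/4$. A nonzero codeword, scaled to lie in $\mathcal B$, has squared norm at most $1/(\alpha n)$. Concentration therefore shows that ML decoding fails with probability at most $e^{-cn}$.

### A. Chosen guesses

**Theorem 2.** *Under the standing assumptions, the following hold for $P=P_{\rm EFG}$ and for $P=P_{\rm TOP}$.*

*(a) For $0\le k\le cn$,*
$$c(k+1)^{1-2\theta}n^{2\theta}\le-\log P(k)\le C(k+1)^{1-2\theta}n^{2\theta}.$$

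*(b) For every $k\ge1$, we have $P(k)\le P_{\rm LP}^{1+c}$.*

*Proof:* The first lemma shows that a few large noise samples cause failure. The second shows that failure is much rarer without them.

**Lemma 5.** *Fix $C'>0$. Let $S$ be a set of $r$ bits, and let $1\le h\le n/r$. With probability at least $\exp(-Cn^2/(rh^2))$, every $w\in\mathcal K$ with $\|w\|_1\le C'n$ and $w(S)\ge rh/2$ has negative cost.*

*Proof:* By Markov's inequality, with probability at least $1/2$ we have
$$\sum_{i\notin S}|\gamma_i|w_i\le2\,\mathbb E[M_+]\,\|w\|_1\qquad\text{for all }w\in\mathcal K.$$
This event is independent of the noise on $S$. If, in addition, $\gamma_i\le-T$ on $S$, where $T=Cn/(rh)$ with $C$ large, then every $w$ in the statement has negative cost. The two events hold together with probability at least $Q(T+\mu)^r/2$. ∎

**Lemma 6.** *There is $c_1>0$ with the following property. Put $T_r=c_1(n/r)^\theta$. Let $\mathcal E_r$ be the event that some $x\in\mathcal B$ has negative cost and satisfies $|\gamma_i|\le T_r$ throughout its support. For $1\le r\le cn$,*
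$$\Pr(\mathcal E_r)\le\exp(-cr^{1-2\theta}n^{2\theta}).$$

*Proof:* Write $x=x^{\rm h}+x^{\rm t}$, where $x^{\rm h}$ keeps the $r$ largest coordinates, and put $M_r=\sup_{x\in\mathcal B}\langle z,x^{\rm t}\rangle$. By (4),
$$\|x^{\rm h}\|_1\le C(r/n)^\theta,\qquad\|x^{\rm t}\|_2^2\le Cr^{2\theta-1}n^{-2\theta}.$$
By (5), $\mathbb EM_r\le\mathbb EM+C(r/n)^{\theta/2}\le\mu-\varepsilon/2$. If $x$ witnesses $\mathcal E_r$, then
$$0>\langle\gamma,x\rangle\ge\mu-(T_r+\mu)\|x^{\rm h}\|_1-M_r\ge\mu-\varepsilon/4-M_r,$$
provided that $c_1$ and $r/n$ are small. So $M_r$ exceeds its mean by $\varepsilon/4$. The bound on $\|x^{\rm t}\|_2$ bounds the Lipschitz constant of $M_r$, and concentration completes the proof. ∎

*Lower bound on $P(k)$.* Put $r=\lceil2d_c(k+1)/R\rceil$ and $h=(n/r)^{1/p}$, and fix a set $S$ of $r$ bits. Consider any face through the origin cut out by at most $k$ facets. It contains $\mathcal P\cap\mathcal K_Z$, where $Z$ is the closure of the bits involved in these facets. By Lemma 3, $|Z|\le r/2$.

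Apply Lemma 4(a) with $W=(S\setminus Z)\cup\partial Z$. It gives $w\in\mathcal K_Z$ with $w(S)\ge rh/2$ and $\|w\|_1\le n+Crh^p\le C'n$. On the event of Lemma 5, no such face is clean. That event has probability at least $\exp(-Cr^{1-2\theta}n^{2\theta})$.

*Upper bound on $P(k)$.* Let $U$ be the set guessed by TOP$(k)$. Both decoders try the face $\mathcal P\cap\mathcal K_U$. Put $r=k+1$. If fewer than $r$ bits have $|\gamma_i|>T_r$, then all of them lie in $U$, and the face is clean unless $\mathcal E_r$ occurs. When $r/n$ is small, the probability that $r$ bits have $|\gamma_i|>T_r$ is at most
$$(en/r)^r\big(2e^{-T_r^2/8}\big)^r\le e^{-rT_r^2/16}.$$
Adding $\Pr(\mathcal E_r)$ and the ML error probability proves (a).

*A single guess.* By (a) with $k=0$, we have $P_{\rm LP}\ge\exp(-Cn^{2\theta})$. So we can fix a constant $r$ with $\Pr(\mathcal E_r)\le P_{\rm LP}^2$.

Let $i$ maximize $|\gamma_i|$. For $k\ge1$, both decoders try a face through the origin contained in $\{x_i=0\}$. If the facet $\{x_i=0\}$ is not clean, then either $\mathcal E_r$ occurs or $|\gamma_i|>T_r$.

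For each fixed bit $v$, whether $\{x_v=0\}$ is clean does not depend on $\gamma_v$. Moreover, it fails to be clean with probability at most $P_{\rm LP}$. A union bound over $v$ gives
$$P(k)\le e^{-cn}+P_{\rm LP}^2+2n\,e^{-T_r^2/8}P_{\rm LP}.$$
Since $T_r^2$ is a constant multiple of $n^{2\theta}$, this proves (b). ∎

The lower bound applies even if the facets are chosen with knowledge of the transmitted word. Thus the simple rule TOP$(k)$ is optimal up to a constant factor in the exponent.

### B. Random guesses

**Theorem 3.** *Under the standing assumptions, let $k\ge1$ and $\xi=(k/n)\log n$.*

*(a) For $k\le cn$,*
$$c\,n^{2\theta+ck/n}\le-\log P_{\rm RBG}(k)\le C\,n^{2\theta+Ck/n}.$$

*(b) For $\xi\le c$, both $P_{\rm RBG}(k)$ and $P_{\rm RFG}(k)$ are at least $\frac14P_{\rm LP}^{\,1+C\xi^{1-\theta}}$.*

*(c) Suppose that $\theta<1/3$, that is, $d_c-1>(d_v-1)^2$. Put $\kappa=(1-3\theta)/(1-\theta)$. If $k\log n=o(n^\kappa)$, then both $P_{\rm RBG}(k)/P_{\rm LP}$ and $P_{\rm RFG}(k)/P_{\rm LP}$ tend to one.*

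*Proof:* Put $\delta=k/n$. We begin with (a). For a set $U$ as in Theorem 1(b), the maximum of $\langle z,x\rangle$ over $\mathcal B\cap\mathcal K_U$ has mean at most $\mu-3\varepsilon/4$. Its squared Lipschitz constant is at most $Cn^{-2\theta-c\delta}$. Therefore
$$P_{\rm RBG}(k)\le\exp(-cn^{2\theta+c\delta})+2\exp(-n^{1/2+\theta})+e^{-cn}.$$
Since $2\theta<1/2+\theta$, this gives the first inequality for small $\delta$.

For the second, fix a bit $u$. Use floor $1$ and a single nonzero height $h_u=h$, where $h^{p+C\delta}=n$ with $C$ as in Lemma 4(b). By that lemma and Markov's inequality, a $\delta$-random $U$ admits, with probability at least $3/4$, a point $w\in\mathcal K_U$ with $w_u\ge h$ and $\|w\|_1\le C'n$. This property is monotone, so a uniform $k$-set has it with probability at least $1/2$. Lemma 5 with $r=1$ now gives
$$P_{\rm RBG}(k)\ge\tfrac12\exp(-Cn^2/h^2)\ge\exp(-Cn^{2\theta+C\delta}).$$

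Parts (b) and (c) need a finer comparison. We show that a failure with a small margin survives random guesses, and that most failures have such a margin.

By concentration and Theorem 2(a), there is a constant $A\ge1$ with $\Pr(M_+>A)\le P_{\rm LP}^2$.

**Lemma 7.** *Let $\xi\le1$ and $1/n\le\eta\le1$. Fix a received word with $M>\mu+4A\eta$ and $M_+\le A$. Then RBG$(k)$ and RFG$(k)$ each succeed with probability at most $C_3\,\xi\eta^{-p}$, for a constant $C_3\ge1$.*

*Proof:* Choose $x\in\mathcal K$ with $\|x\|_1=n$ and $\langle\gamma,x\rangle<-4A\eta n$. By (4), $x_{(s)}^p\le Cn/s$, and so
$$\sum_ux_u^p\le Cn\log n.\tag{6}$$

Let $Z$ be the closure of a $\delta$-random set $U$. Let $w$ be the completion with floor $\eta$, with heights $h_u=x_u$ on $\partial Z$, and with height zero elsewhere. Define $x'=\max(x,w)$ outside $Z$ and $x'=0$ on $Z$.

On a check that touches $Z$, the vector $x'$ agrees with $w$. On any other check, it is the coordinatewise maximum of two vectors that satisfy the cone inequalities. Hence $x'\in\mathcal K_Z$. With $X=\sum_{u\in\partial Z}X_u$, we have
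$$\langle\gamma,x'\rangle<-4A\eta n+A(\eta n+X)+\sum_{u\in Z}|\gamma_u|x_u .$$
So $\mathcal P\cap\mathcal K_U$ can be clean only if $X>\eta n$ or the last sum exceeds $A\eta n$.

Since $x_u/\eta\le n^2$ and $\xi\le1$, we have $(x_u/\eta)^{C\delta}\le C'$. Lemma 4(b) and (6) then give $\mathbb EX\le C\delta\eta^{1-p}n\log n$. The last sum has mean at most $C\delta An$. By Markov's inequality, the face is clean with probability at most $C\delta\eta^{-p}\log n$. Passing to a uniform $k$-set costs a factor two, which settles RBG.

For RFG, at least $n$ facets avoid the LP optimum, since each bit has an inactive box inequality. A facet that is drawn either misses the origin or contains $\mathcal P\cap\mathcal K_U$, where $U$ is the set of bits it involves. Repeat the argument with Lemma 4(c), and sum over the $k$ draws. ∎

**Lemma 8.** *For $0\le t\le\varepsilon$, we have $\Pr(M>\mu+t)\ge P_{\rm LP}^{1+6t/\varepsilon}$.*

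*Proof:* By Ehrhard's inequality, $g(s)=Q^{-1}(\Pr(M>s))$ is concave, and it vanishes at $\mu^*\le\mu-\varepsilon$. Hence $g(\mu+t)\le\lambda g(\mu)$, where $\lambda=1+t/\varepsilon$.

Since $P_{\rm LP}\to0$, we have $g(\mu)\ge1$. For $s\ge1$, we have $-Q'(s)/Q(s)\le2s$. Therefore
$$\log\frac{Q(g(\mu))}{Q(\lambda g(\mu))}\le(\lambda^2-1)g(\mu)^2\le\frac{3t}{\varepsilon}\cdot2\log\frac1{P_{\rm LP}}.$$
This is the claim. ∎

We can now finish the proof. Put $C_4=24A/\varepsilon$, and let $1/n\le\eta\le\min(1,1/(2C_4))$. By Lemma 8, the hypothesis of Lemma 7 holds with probability at least $P_{\rm LP}^{1+C_4\eta}-P_{\rm LP}^2$. So each of the two error probabilities is at least
$$\big(1-C_3\xi\eta^{-p}\big)\big(1-P_{\rm LP}^{1/2}\big)P_{\rm LP}^{1+C_4\eta}.\tag{7}$$
The choice $\eta=(2C_3\xi)^{1/p}$ proves (b).

The hypothesis of (c) says that $\xi^{1/p}=o(n^{-2\theta})$. Let $\eta$ be the geometric mean of $\xi^{1/p}$ and $n^{-2\theta}$. Then $\xi\eta^{-p}\to0$ and $\eta\log(1/P_{\rm LP})\to0$, so (7) equals $(1-o(1))P_{\rm LP}$. ∎

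Comparing the two theorems gives the rate of exchange between chosen and random guesses.

**Corollary 1.** *Under the standing assumptions, let $1\le j\le n^c$. The least $k$ with $P_{\rm RBG}(k)\le P_{\rm EFG}(j)$ is*
$$\Theta\Big(\frac{n\log(j+1)}{\log n}\Big).$$
*The same holds with TOP$(j)$ in place of EFG$(j)$.*

*Proof:* Sufficiency follows from Theorems 2(a) and 3(a), since $n^{ck/n}=e^{c\xi}$.

For necessity, suppose that $\xi\le c'\log(j+1)$ with $c'$ small. Theorem 3(a) gives
$$-\log P_{\rm RBG}(k)\le C(j+1)^{(1-2\theta)/2}n^{2\theta}.$$
By Theorem 2(a), this is less than $-\log P_{\rm EFG}(j)$ once $j$ exceeds a constant $j_1$ that does not depend on $c'$. For $j\le j_1$, decrease $c'$ until Theorem 3(b) gives $P_{\rm RBG}(k)>P_{\rm LP}^{1+c}$, with $c$ as in Theorem 2(b). The argument for TOP is identical. ∎

Finally, we return to the quantity on which the guarantees of [1], [2] depend.

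**Corollary 2.** *Under the standing assumptions, suppose that $\theta<1/3$, and fix $0<\beta<\kappa$. Conditioned on failure of LP decoding, the following all hold with probability $1-o(1)$:*

* *the transmitted word is the ML codeword;*
* *at least $\exp(n^\beta)$ fractional pseudocodewords are more likely than it;*
* *EFG$(1)$ and TOP$(1)$ recover it.*

*Proof:* The first claim holds because $e^{-cn}=o(P_{\rm LP})$, and the third follows from Theorem 2(b).

For the second, let $\mathcal N$ be the number of vertices of negative cost, and put $k=\lceil2n^\beta/\alpha\rceil$. We use the sampling argument of [2]. A uniform $k$-set misses the support of a given nonzero vertex with probability at most $(1-\alpha)^k\le\exp(-2n^\beta)$. If it meets the supports of all $\mathcal N$ vertices, the guessed face through the origin is clean. Hence
$$P_{\rm RBG}(k)\le e^{-cn}+\Pr\big(\mathcal N\ge e^{n^\beta}\big)+P_{\rm LP}\,e^{-n^\beta}.$$
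By Theorem 3(c), the left side is $(1-o(1))P_{\rm LP}$. So $\mathcal N\ge e^{n^\beta}$ with conditional probability $1-o(1)$. When the transmitted word is the ML codeword, all of these vertices are fractional. ∎

For $(3,6)$ codes, $\theta=\log_{10}2\approx0.301$ and $\kappa\approx0.139$.

## V. Discussion

For random regular codes on the Gaussian channel, above the SNR at which LP decoding fails half the time, the value of a guess depends on where it is placed. The dominant failures involve a noise sample of order at least $n^\theta$, and fixing the affected bit removes that sample from the problem. Random guesses barely disturb the pseudocodewords responsible. The logarithm in their rate of exchange comes from (6): each of the $\Theta(\log n)$ scales of a pseudocodeword can add a comparable amount to the cost of moving it onto a random face.

Several questions remain. We do not know whether Theorem 3(c) and Corollary 2 have analogues for $1/3\le\theta<1/2$, although the other results cover that range. We have not determined the constants, and the results are asymptotic, so they do not conflict with the gains of random guessing observed at short lengths in [1]. Finally, the advantage of chosen guesses proved here relies on unbounded likelihoods. The corresponding comparison for the binary symmetric channel, or for truncated likelihoods as in [7], is open to us.

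## References

[1] A. G. Dimakis and M. J. Wainwright, "Guessing facets: Polytope structure and improved LP decoder," *Proc. ISIT*, 2006. arXiv:cs/0608029.

[2] A. G. Dimakis, A. A. Gohari and M. J. Wainwright, "Guessing facets: Polytope structure and improved LP decoding," arXiv:0709.3915.

[3] J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inform. Theory*, vol. 51, pp. 954–972, 2005.

[4] R. Koetter and P. O. Vontobel, "Graph covers and iterative decoding of finite-length codes," *Proc. 3rd Int. Symp. on Turbo Codes*, pp. 75–82, 2003.

[5] R. Koetter and P. O. Vontobel, "On the block error probability of LP decoding of LDPC codes," arXiv:cs/0602086.

[6] N. Halabi and G. Even, "LP decoding of regular LDPC codes in memoryless channels," arXiv:1002.3117.

[7] J. Feldman, R. Koetter and P. O. Vontobel, "The benefit of thresholding in LP decoding of LDPC codes," arXiv:cs/0508014.

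[8] S. C. Draper, J. S. Yedidia and Y. Wang, "ML decoding via mixed-integer adaptive linear programming," *Proc. ISIT*, 2007.

[9] M. Chertkov, "Reducing the error floor," arXiv:0706.2926.

[10] J. Feldman, T. Malkin, R. A. Servedio, C. Stein and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inform. Theory*, vol. 53, pp. 82–89, 2007.

[11] V. Guruswami, P. Manohar and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

[12] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
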